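# ON THE DIMENSION OF ADJOINT-FREE DYNAMICAL SYSTEMS FOR SOLVING NON-MONOTONE OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study well-posed equations $F(x)=0$ in $\mathbb R^n$, $n\ge7$, with condition number $\kappa$, for which $F'(x)$ turns every vector by at most a fixed obtuse angle $\pi-\theta$. Suppose that an autonomous $C^1$ system evaluates $F$ once in its right-hand side, and delivers the solution of every such equation at a unique, exponentially stable equilibrium. We prove that its phase space has dimension at least of order $n\log\kappa$ as $\kappa\to\infty$. A globally convergent system attains this order. For linear systems with arbitrary complex matrix coefficients, acting on equations in $\mathbb C^n$, the least dimension is $n\log\kappa/\log\frac{1+\sin\theta}{1-\sin\theta}+O(n)$. For these systems the order $n\log\kappa$ remains necessary when $\kappa^{1-\delta}$ evaluations of $F$ or of its directional derivatives are allowed, with $\delta>0$ fixed.

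**AMS Subject Classification:** 65J15, 58C15, 93D09

**Key Words:** nonlinear problem, dynamical systems method, non-monotone operator, lower bound, Schwarz lemma

## 1. Introduction

Let $H$ be a real Hilbert space. We deal with the equation

$$F(x)=0,\qquad F\in C^1(H,H), \tag{1.1}$$

in the well-posed case, where $F'(x)$ is invertible and

$$\|[F'(x)]^{-1}\|\le M_1,\qquad \|F'(x)\|\le M_2\qquad\forall x\in H. \tag{1.2}$$

Put $\kappa:=M_1M_2$. Newton's method needs the solution of a linear equation at every point. The method of [1] removes this step by carrying an approximate inverse as an additional unknown. For $H=\mathbb R^n$ its phase space has dimension $n+n^2$.

Airapetyan and Smirnova [2] asked why a whole operator should be computed when only one of its values is used. They proposed two systems of dimension $2n$:

$$\dot x=-\xi,\qquad \dot\xi=-\xi-\rho F'^*(x)\{F'(x)\xi-F(x)\}, \tag{1.3}$$

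$$\dot x=-\xi,\qquad \dot\xi=-\xi-F'(x)\xi+F(x). \tag{1.4}$$

Their convergence theorem for (1.3) needs no monotonicity, but the system uses the adjoint of the derivative. System (1.4) converges for strongly monotone $F$ and is much cheaper. The substitution $y=F(x)+x-\xi$, a device familiar from [5], turns it into

$$\dot x=y-x-F(x),\qquad \dot y=-F(x), \tag{1.5}$$

so that a single value of $F$ is all it uses. In both cases the dimension is independent of $\kappa$.

Stationary multistep methods for a prescribed spectral set were studied in [12, 13] and, for games, in [7]. The lower bounds in [6, 7, 16] concern the rate of convergence, and they assume scalar or simultaneously triangularizable coefficients. In [8] it is shown that adjoint-free algorithms need $n$ products to solve general linear systems. That result counts products and does not bound the size of the state. Beyond monotone problems, two nested loops handle $L$-Lipschitz, $\rho$-cohypomonotone operators when $\rho L<1$, see [3].

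This leaves the question whether a bounded number of vectors can suffice when neither the adjoint nor monotonicity is available. We study it under the angle condition

$$(F'(x)h,h)\ge-\cos\theta\,\|F'(x)h\|\,\|h\|\qquad\forall x,h\in H, \tag{1.6}$$

where $0<\theta<\pi/2$ is fixed. The limiting value $\theta=\pi/2$ is monotonicity. For $H=\mathbb R^n$ we allow every system of the form

$$\dot z=\Phi\big(z,F(u(z))\big),\qquad x=X(z),\qquad z\in\mathbb R^N. \tag{1.7}$$

Here $\Phi,u,X$ are arbitrary $C^1$ maps. They may depend on $n,\theta,M_1,M_2$, but not on $F$. Thus preconditioners, componentwise gains and smooth adaptation laws are admitted.

We say that a system *solves* an equation if it has exactly one equilibrium $\hat z$, this equilibrium is locally exponentially stable, and $X(\hat z)$ is the solution. Put

$$q:=\frac{1+\sin\theta}{1-\sin\theta},\qquad \kappa_0:=\kappa\sin^2\theta .$$

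The results are as follows.

1. For $n\ge7$, the least dimension of a system (1.7) that solves all equations satisfying (1.2) and (1.6) obeys
$$\frac{(n-6)\log\kappa_0}{11\tan\theta}\le N\le n\Big(\frac{\log\kappa}{\log q}+3\Big).$$
The lower bound holds already for linear equations (Theorem 3.6). The upper bound is attained with global convergence for nonlinear ones (Theorem 2.2).

2. If $H=\mathbb C^n$, $z\in\mathbb C^N$ and $\Phi,u,X$ are complex-linear, then $N\ge n\log\kappa_0/\log q$ (Theorem 3.4). So in this class no choice of matrix coefficients improves the leading constant of the upper bound.

3. For complex-linear systems with $m$ evaluations of the form $F(u)$ or $F'(u)v$, one still has $N\ge c(\theta)\,n\log(\kappa_0/2m)$ with $c(\theta)>0$ (Theorem 4.3).

Thus the dimension $2n$ of (1.5) cannot be kept under any fixed widening of the angle. We know of no earlier lower bound on $N$ for this class beyond the trivial $N\ge n$.

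The main difficulty is the factor $n$. A general system does not split into $n$ scalar problems, and different coordinates may share auxiliary variables. Moreover, a real system need not depend holomorphically on the eigenvalues of $F'$.

The lower bounds also hold for stationary iterations $z_{j+1}=\Psi(z_j)$ of the same form, since $\dot z=\Psi(z)-z$ inherits a unique exponentially stable equilibrium. They do not cover nonautonomous or nonsmooth methods, or methods whose state does not settle. We make no attempt to optimize the rate of convergence.

## 2. A Continuous Procedure for Non-Monotone Operator Equations

Throughout, $\mu:=1/M_1$, $L:=M_2$, $\alpha:=\pi-\theta$, $\gamma:=\cos\theta$, and

$$K:=\{\lambda\in\mathbb C:\ \mu\le|\lambda|\le L,\ |\arg\lambda|\le\alpha\},\qquad \Gamma:=\{\lambda\in\mathbb C:\ \operatorname{Re}\lambda\ge\gamma|\lambda|\}.$$

For $v,w\in H$ with $v\ne0$, define $\zeta=\zeta(v,w)$ by

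$$|\zeta|=\|w\|/\|v\|,\qquad \operatorname{Re}\zeta=(w,v)/\|v\|^2,\qquad \operatorname{Im}\zeta\ge0 .$$

This is the point used in the scaled relative graphs of [15]. For real $c_1,c_2,c_3,c_4$ one has

$$(c_1v+c_2w,\ c_3v+c_4w)=\operatorname{Re}\big[(c_1+c_2\zeta)(c_3+c_4\bar\zeta)\big]\,\|v\|^2. \tag{2.1}$$

Conditions (1.2) and (1.6) give $\zeta(h,F'(x)h)\in K$ for $h\neq0$. We need the same fact for differences.

**Lemma 2.1.** *Assume (1.2) and (1.6). Then $F+tI$ is a $C^1$ diffeomorphism of $H$ for every $t\ge0$, and $\zeta(x-x',F(x)-F(x'))\in K$ for $x\ne x'$.*

*Proof.* Let $d(t):=\operatorname{dist}(-t,K)>0$. By (2.1), $\|(F'(x)+tI)h\|\ge d(t)\|h\|$. Since $F'(x)$ is invertible, continuation in $t$ shows that $F'(x)+tI$ is invertible for all $t\ge0$.

Hadamard's theorem (see [14]) states that a $C^1$ map of a Banach space whose derivatives have uniformly bounded inverses is a diffeomorphism onto the space. So $F+tI$ is a diffeomorphism, and its inverse has Lipschitz constant $1/d(t)$.

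The point $\zeta$ in the statement therefore satisfies $|\zeta|\le L$ and $|\zeta+t|\ge d(t)$ for all $t\ge0$. Now $d(0)=\mu$ and $d(t)\ge t\sin\theta$. The discs $|\lambda+t|<t\sin\theta$, $t>0$, fill the sector $|\arg\lambda|>\alpha$. Hence $\zeta\in K$. □

Consider the following system in $H^k$, where $y_0:=x$, $y_k:=0$ and $t_k:=0$:

$$\dot y_{j-1}=-\varepsilon^{j-1}\big(F(x)+t_jx-y_j\big),\qquad j=1,\dots,k. \tag{2.2}$$

It uses one value of $F$. For $k=2$ and $t_1=\varepsilon=1$ it is (1.5). It combines the classical continuation in $F+tI$ with a separation of time scales as in [10].

**Theorem 2.2.** *Let $k\ge2$ satisfy $\kappa\gamma^2<q^{k-2}$. There are positive numbers $t_1,\dots,t_{k-1},\varepsilon,c_1,c_2$, depending only on $k,\theta,M_1,M_2$, such that for every real Hilbert space $H$ and every $F$ satisfying (1.2) and (1.6):*

*1. System (2.2) has a unique global solution $z=(x,y_1,\dots,y_{k-1})$ for each initial value.*

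*2. With $\hat x$ the solution of (1.1) and $\hat z:=(\hat x,t_1\hat x,\dots,t_{k-1}\hat x)$,*

$$\|z(t)-\hat z\|\le c_1e^{-c_2t}\|z(0)-\hat z\|.$$

*In particular one can take $k\le 3+\log\kappa/\log q$.*

*Proof.* The first claim holds because the right-hand side is globally Lipschitz.

Choose $t_1>\gamma L$ and $q_1\in(1,q)$ with $t_1q_1^{2-k}<\mu/\gamma$. Put $t_j:=t_1q_1^{1-j}$ for $j<k$, and let $\ell_0:=1$, $\ell_j:=\lambda+t_j$. We claim that

$$\operatorname{Re}(\ell_j\bar\ell_{j-1})>0\quad\text{on }K,\qquad j=1,\dots,k.$$

For $j=1$ this follows from $t_1>\gamma L$. For $j\ge2$,

$$\operatorname{Re}(\ell_j\bar\ell_{j-1})\ge|\lambda|^2-\gamma(t_{j-1}+t_j)|\lambda|+t_{j-1}t_j .$$

For $j=k$ the right-hand side is positive because $\gamma t_{k-1}<\mu$. For $j<k$ its discriminant is negative, because $\gamma^2=4q/(1+q)^2<4q_1/(1+q_1)^2$. The claim follows.

Put $G_0:=I$ and $G_j:=F+t_jI$, and write $\Delta G=G(x)-G(x')$. By Lemma 2.1, (2.1) and the compactness of $K$, there are constants $0<\delta\le1\le C$ such that

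$$(\Delta G_j,\Delta G_{j-1})\ge\delta\|\Delta G_{j-1}\|^2,\qquad \|\Delta G_j\|\le C\|\Delta G_i\| \tag{2.3}$$

for all admissible $i,j$. Let $u_j:=G_j^{-1}(y_j)$, so that $u_0=x$ and $u_k=\hat x$. Denote

$$e_j:=G_{j-1}(u_{j-1})-G_{j-1}(u_j),\qquad d_j:=\|e_j\|,\qquad S_l:=d_1+\dots+d_l,\qquad S_0:=0.$$

By (2.3), $\|G_j(x)-G_j(u_l)\|\le CS_l$. Hence $\|\dot y_j\|\le C\varepsilon^jS_k$. Since $e_j=y_{j-1}-G_{j-1}G_j^{-1}(y_j)$,

$$\dot e_j=-\varepsilon^{j-1}\big[G_j(u_{j-1})-G_j(u_j)\big]-\varepsilon^{j-1}\big[G_j(x)-G_j(u_{j-1})\big]-\frac d{dt}G_{j-1}G_j^{-1}(y_j).$$

Taking the inner product with $e_j$ and using (2.3), one gets for almost all $t$

$$\varepsilon^{1-j}\dot d_j\le-\delta d_j+CS_{j-1}+\varepsilon C^2S_k. \tag{2.4}$$

Let $\eta:=\delta/(8C)$, $\varepsilon:=\delta\eta^k/(4C^2)$ and $V:=\sum_j\eta^j\varepsilon^{1-j}d_j$. Multiply (2.4) by $\eta^j$ and sum. Each of the last two terms contributes at most $\frac\delta4\sum_j\eta^jd_j$. Therefore

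$$\dot V\le-\frac\delta2\sum_j\eta^jd_j\le-\frac\delta2\varepsilon^{k-1}V.$$

By (2.3), $V$ lies between two positive constant multiples of $\|z-\hat z\|$. This gives the second claim. □

## 3. Lower Bounds for Systems with One Evaluation of the Operator

Two settings are treated together.

- In the *real case*, (1.7) is an arbitrary $C^1$ system.
- In the *complex case*, $H=\mathbb C^n$, $z\in\mathbb C^N$, and $\Phi,u,X$ are complex-linear.

The Hermitian product $\langle\cdot,\cdot\rangle$ is linear in its first argument. We regard $\mathbb C^n$ as a real Hilbert space with $(v,w)=\operatorname{Re}\langle v,w\rangle$. A matrix or polynomial is *Hurwitz* if all its eigenvalues or zeros have negative real part.

A *test matrix* is a normal $n\times n$ matrix $B$ with spectrum in $K$. In the real case it is required to be real. A *test equation* is $Bx-c=0$, with $B$ a test matrix and $c\in H$. Test equations satisfy (1.2). They also satisfy (1.6), since in an orthonormal eigenbasis

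$$\operatorname{Re}\langle Bh,h\rangle\ge-\gamma\sum_l|\lambda_l||h_l|^2\ge-\gamma\|Bh\|\,\|h\|.$$

All our lower bounds are trivial if $\kappa_0\le1$. So assume $\kappa_0>1$ and put

$$a:=\mu/\sin\theta,\qquad b:=L\sin\theta .$$

Then $\mu<a<b<L$ and $b/a=\kappa_0$.

**Lemma 3.1.** *If $|\arg y|\le\alpha$, then $(a+by)/(1+y)\in K$.*

*Proof.* The arguments of $a+by$ and $1+y$ lie between $0$ and $\arg y$, so they differ by at most $\alpha$. If the angle between complex numbers $p,p'$ is at most $\alpha$, then $|p+p'|\ge|p|\sin\theta$. Apply this to

$$a+by=a(1+y)+(b-a)y,\qquad b(1+y)=(a+by)+(b-a).$$

One gets $\mu|1+y|\le|a+by|\le L|1+y|$. □

**Lemma 3.2.** *Let (1.7) solve all test equations. Then there are matrices $P,Q,U$, of sizes $N\times N$, $N\times n$ and $n\times N$, with the following properties.*

*1. The matrix $Q$ is injective, $A:=P+bQU$ is Hurwitz, and the function*

$$T(s):=I+(b-a)U(sI-A)^{-1}Q$$

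*satisfies $T(0)=\kappa_0^{-1}I$.*

*2. Let $\operatorname{Re}s\ge0$, and let $(z,w)\neq0$ be complex vectors with $(sI-P)z=Qw$. Put*

$$v:=Uz,\qquad f:=bv-w,\qquad g:=av-w.$$

*In the real case assume in addition that*

$$v^Tv=v^Tw=w^Tw=0. \tag{3.1}$$

*Then $g=T(s)f$ and*

$$\operatorname{Re}\langle g,f\rangle\ge\gamma\|f\|\,\|g\|>0. \tag{3.2}$$

*Proof.* Let $\hat z(c)$ be the equilibrium for $F(x)=L(x-c)$. Put $u_c:=u(\hat z(c))$ and $w_c:=L(u_c-c)$. For any test matrix $B$, the operator $w_c+B(x-u_c)$ takes the same value at $u_c$. So it gives the same equilibrium, and hence has the same zero:

$$u_c-B^{-1}w_c=c.$$

Taking $B=\mu I$ and $B=LI$ gives $w_c=0$ and $u_c=c$. Thus

$$\Phi(\hat z(c),0)=0,\qquad u(\hat z(c))=c. \tag{3.3}$$

Let $P,Q$ be the partial derivatives of $\Phi$ at $(\hat z(0),0)$, and let $U:=u'(\hat z(0))$. The point $\hat z(0)$ is the equilibrium for every test equation $Bx=0$. Differentiating the flow there shows that exponential stability passes to the linearization. Therefore

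$$P+QBU\ \text{ is Hurwitz for every test matrix }B. \tag{3.4}$$

By the implicit function theorem and uniqueness of the equilibrium, $Z:=\hat z'(0)$ exists. In the complex case it is complex-linear. From (3.3) one gets $PZ=0$ and $UZ=I$, so $AZ=bQ$. Hence $Q$ is injective and $UA^{-1}Q=I/b$. This proves part 1.

In part 2, $(sI-A)z=-Qf$ and $g=f-(b-a)v$. So $g=T(s)f$. Also $z\ne0$, since $Q$ is injective. No test matrix satisfies $Bv=w$, for otherwise $(P+QBU)z=sz$, contrary to (3.4). In particular, if $v=0$ then $f=g=-w\ne0$, and (3.2) holds.

Let $v\ne0$, and suppose that $\zeta:=\zeta(v,w)\in K$. If $\zeta$ is real, then $B=\zeta I$ maps $v$ to $w$. Otherwise put $v_+:=w-\bar\zeta v$ and $v_-:=w-\zeta v$. Then

$$\langle v_+,v_-\rangle=\big(|\zeta|^2-2\bar\zeta\operatorname{Re}\zeta+\bar\zeta^2\big)\|v\|^2=0.$$

Define $Bv_+:=\zeta v_+$ and $Bv_-:=\bar\zeta v_-$. In the real case, (3.1) shows that $v_+,v_-,\bar v_+,\bar v_-$ are pairwise orthogonal, and we also set $B\bar v_+:=\bar\zeta\bar v_+$ and $B\bar v_-:=\zeta\bar v_-$. On the orthogonal complement put $B:=LI$.

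This matrix is normal with spectrum in $K$, and in the real case it commutes with conjugation. So it is a test matrix. Since $v=(v_+-v_-)/(\zeta-\bar\zeta)$, it maps $v$ to $w$.

This contradiction shows that $\zeta\notin K$. In particular $\zeta\ne a,b$. By Lemma 3.1, the number $y=(\zeta-a)/(b-\zeta)$ has $|\arg y|>\alpha$. So $(a-\zeta)/(b-\zeta)\in\Gamma\setminus\{0\}$, and (3.2) follows from (2.1). □

The next lemma shows that each state variable can change the determinant of a sectorial matrix function by a factor of at most $q$. For $n=N=1$ it is the classical relation between the gain and the maximal phase of a lead network. Equality holds for $T(s)=(s+1/q)/(s+1)$.

**Lemma 3.3.** *Let $T(s)=I+C(sI-A)^{-1}Q$, where $A$ is a Hurwitz $N\times N$ matrix. Assume that $\langle T(s)h,h\rangle\in\Gamma\setminus\{0\}$ whenever $\operatorname{Re}s\ge0$ and $h\ne0$. Then*

$$q^{-N}\le|\det T(0)|\le q^N.$$

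*Proof.* The polynomials $p(s):=\det(sI-A)$ and $r(s):=p(s)\det T(s)$ are monic, Hurwitz and of degree $N$. For $\sigma$ in the strip $|\operatorname{Im}\sigma|<\pi/2$, put $c:=\cot\theta\,\sinh\sigma$ and

$$T_\sigma(s):=\frac{1+c}2\,T(s)+\frac{1-c}2\,T(-\bar s)^*.$$

One has $T_\sigma(s)=I+C_\sigma(sI-A_1)^{-1}Q_1$, where

$$A_1=\begin{pmatrix}A&0\\0&-A^*\end{pmatrix},\qquad Q_1=\begin{pmatrix}Q\\-C^*\end{pmatrix},\qquad C_\sigma=\Big(\tfrac{1+c}2\,C,\ \ \tfrac{1-c}2\,Q^*\Big).$$

Therefore

$$\Psi_\sigma(s):=\det(sI-A_1)\det T_\sigma(s)=\det(sI-A_1+Q_1C_\sigma)$$

is a monic polynomial of degree $2N$, with coefficients holomorphic in $\sigma$.

It has no zeros on the imaginary axis. Indeed, let $s$ be imaginary and $h\ne0$. Write $\langle T(s)h,h\rangle=\beta_1+i\beta_2$, where $\beta_1>0$ and $|\beta_2|\le\beta_1\tan\theta$. Then

$$\langle T_\sigma(s)h,h\rangle=\beta_1+ic\beta_2.$$

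This can vanish only if $\sinh\sigma$ is imaginary and of modulus at least $1$, which does not happen in the strip.

At $\sigma_\pm:=\pm\frac12\log q$ one has $c=\pm1$, and

$$\Psi_{\sigma_+}(s)=(-1)^Nr(s)\overline{p(-\bar s)},\qquad \Psi_{\sigma_-}(s)=(-1)^Np(s)\overline{r(-\bar s)}.$$

So for every $\sigma$ the polynomial $\Psi_\sigma$ has exactly $N$ zeros $s_1,\dots,s_N$ in the left half-plane. The symmetric function

$$\psi(\sigma):=\frac1N\sum_j\log(-s_j),$$

with principal logarithms, is holomorphic and maps the strip into itself. By the Schwarz-Pick lemma, $|\psi'|\le1$ on the real axis. Hence $|\psi(\sigma_+)-\psi(\sigma_-)|\le\log q$.

Finally, $N\operatorname{Re}\psi(\sigma_+)=\log|r(0)|$ and $N\operatorname{Re}\psi(\sigma_-)=\log|p(0)|$, while $r(0)/p(0)=\det T(0)$. □

**Theorem 3.4.** *Let $H=\mathbb C^n$ and $z\in\mathbb C^N$.*

*1. Assume that $\Phi,u,X$ are complex-linear.*

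*2. Assume that (1.7) solves all test equations.*

*Then*

$$N\ge n\,\frac{\log\kappa_0}{\log q}.$$

*Proof.* Given $\operatorname{Re}s\ge0$ and $f\ne0$, put $z:=-(sI-A)^{-1}Qf$ and $w:=bUz-f$. Then $(sI-P)z=Qw$, and Lemma 3.2 gives $\langle T(s)f,f\rangle\in\Gamma\setminus\{0\}$. By Lemma 3.3, $\kappa_0^{-n}=\det T(0)\ge q^{-N}$. □

In the real case, (3.2) is available only for vectors satisfying (3.1), so Lemma 3.3 cannot be applied to $T$. We shall instead follow a polynomial curve of such vectors, of degree about $N/n$. This requires the following estimate.

**Lemma 3.5.** *Let $f,g$ be $\mathbb C^n$-valued polynomials of degree $d\ge1$ with the same leading coefficient. Assume that $f(0)=\kappa_0g(0)$, and that $f(s),g(s)$ satisfy (3.2) for $\operatorname{Re}s\ge0$. Then*

$$\log\kappa_0\le11\,d\tan\theta.$$

*Proof.* Write $s=e^{\sigma+i\varphi}$ with $\sigma\in\mathbb R$ and $|\varphi|\le\pi/2$, and let $\bar\partial:=\frac12(\partial_\sigma+i\partial_\varphi)$. Using the principal logarithm, put

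$$\rho:=\log\frac{\langle g,f\rangle}{\|f\|^2}.$$

This function tends to $-\log\kappa_0$ as $\sigma\to-\infty$ and to $0$ as $\sigma\to+\infty$. The convergence is exponential and uniform in $\varphi$. Integrate the identity

$$\partial_\sigma\operatorname{Re}\rho=\partial_\varphi\operatorname{Im}\rho+2\operatorname{Re}\bar\partial\rho$$

over the strip. With $\phi(\omega):=\arg\langle g(i\omega),f(i\omega)\rangle$ one obtains

$$\pi\log\kappa_0=J+2\operatorname{Re}\iint\bar\partial\rho\;d\sigma\,d\varphi,\qquad J:=\int_0^\infty\big(\phi(\omega)-\phi(-\omega)\big)\frac{d\omega}\omega. \tag{3.5}$$

We first estimate $J$. The polynomial $p(s):=\langle g(s),f(-\bar s)\rangle$ has degree $2d$. On the imaginary axis it does not vanish, and its argument $\phi$ stays in $[-\theta,\theta]$ and tends to $0$ at both ends. By the argument principle, $p$ has $d$ zeros in each open half-plane. Thus

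$$p(s)=c\,p_1(s)\overline{p_2(-\bar s)},$$

where $c>0$ and $p_1,p_2$ are monic Hurwitz polynomials of degree $d$.

Let $r:=p_1/p_2$. The branch of $\log r$ vanishing at infinity is holomorphic in the closed right half-plane, and its imaginary part on the axis is $\phi$. By the maximum principle, $|\arg r|\le\theta$ in that half-plane. The integration leading to (3.5), applied to $\log r$, gives $J=-\pi\log|r(0)|$. The function $r$ has the form required in Lemma 3.3, with $A$ the companion matrix of $p_2$. Therefore

$$J\le\pi d\log q=2\pi d\operatorname{arsinh}(\tan\theta)\le2\pi d\tan\theta. \tag{3.6}$$

Next we estimate the double integral. Let $\perp$ denote the component Hermitian-orthogonal to $f(s)$, and put $\nu(s):=\|f'(s)^\perp\|/\|f(s)\|$. Differentiation gives

$$\bar\partial\rho=\frac{\langle g,sf'\rangle}{\langle g,f\rangle}-\frac{\langle f,sf'\rangle}{\|f\|^2}=\frac{\langle g^\perp,sf'^\perp\rangle}{\langle g,f\rangle}.$$

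By (3.2), it follows that $|\bar\partial\rho|\le|s|\,\nu(s)\tan\theta$.

Fix $\varphi$ and let $s=te^{i\varphi}$, $t>0$. The curve $t\mapsto ff^*/\|f\|^2$ lies on the unit sphere of the space of Hermitian matrices with the Frobenius norm. Its speed is $\sqrt2\,\nu$. By Crofton's formula, the length of a spherical curve is $\pi$ times the mean number of its crossings with a uniformly random hyperplane through the origin (see [9], and [17] for a similar use).

Here the crossings are zeros of $\langle Gf,f\rangle$ with $G$ Hermitian. This is a real polynomial in $t$ of degree at most $2d$, and it is nonzero for almost all $G$. Hence $\int_0^\infty\nu(te^{i\varphi})\,dt\le\sqrt2\,\pi d$, and

$$\iint|\bar\partial\rho|\,d\sigma\,d\varphi\le\sqrt2\,\pi^2d\tan\theta. \tag{3.7}$$

Now (3.5)-(3.7) give $\log\kappa_0\le(2+2\sqrt2\,\pi)\,d\tan\theta<11\,d\tan\theta$. □

**Theorem 3.6.** *Let $H=\mathbb R^n$, $n\ge7$, and $z\in\mathbb R^N$.*

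*1. Assume that $\Phi,u,X$ are of class $C^1$.*

*2. Assume that (1.7) solves all real test equations.*

*Then*

$$N\ge\frac{(n-6)\log\kappa_0}{11\tan\theta}.$$

*Proof.* Take $P,Q,U$ from Lemma 3.2. Since $Q$ is injective, $N\ge n$. So $d:=\lfloor(N-6)/(n-6)\rfloor\ge1$. Consider complex vector polynomials with

$$(sI-P)z(s)=Qw(s),\qquad \deg z\le d-1,\qquad \deg w\le d. \tag{3.8}$$

We count them as in the theory of minimal indices [11]. There are $dN+(d+1)n$ unknown coefficients and $(d+1)N$ linear equations. So the solutions form a space of dimension at least $(d+1)n-N$. This number exceeds $6d$, because $d(n-6)>N-n$.

Put $v(s):=Uz(s)$. Requiring (3.1) identically in $s$ imposes

$$(2d-1)+2d+(2d+1)=6d$$

homogeneous quadratic equations. Homogeneous equations over $\mathbb C$ that are fewer than the unknowns have a nonzero solution. Take such a pair $(z,w)$ and divide it by the greatest common divisor of its entries. Then (3.1) and (3.8) still hold, and $(z(s),w(s))\ne0$ for every $s$.

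Since $Q$ is injective, (3.8) gives $\deg w=\deg z+1>\deg v$. Hence $f:=bv-w$ and $g:=av-w$ have the same degree, between $1$ and $d$, and the same leading coefficient. By Lemma 3.2 they satisfy (3.2) for $\operatorname{Re}s\ge0$, and $g(0)=T(0)f(0)=f(0)/\kappa_0$.

Lemma 3.5 now gives $\log\kappa_0\le11\,d\tan\theta$. Since $d\le N/(n-6)$, the theorem follows. □

## 4. A Lower Bound for Systems with Several Evaluations

In this section $H=\mathbb C^n$ and $z\in\mathbb C^N$. The right-hand side makes $m\ge1$ successive evaluations

$$w_l=F(u_l)\quad\text{or}\quad w_l=F'(\tilde u_l)u_l,\qquad l=1,\dots,m, \tag{4.1}$$

where $u_l$ and $\tilde u_l$ are fixed complex-linear functions of $z,w_1,\dots,w_{l-1}$. With $w=(w_1,\dots,w_m)$ and fixed complex matrices $P,Q,X$, the system is

$$\dot z=Pz+Qw,\qquad x=Xz. \tag{4.2}$$

Two classical facts are needed.

**Lemma 4.1.** *If $\sum_{j=0}^Nc_js^{N-j}$ is Hurwitz and $c_0=1$, then all $c_j\neq0$ and $\operatorname{Re}(c_j/c_{j-1})>0$ for $1\le j\le N$.*

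*Proof.* By the Gauss-Lucas theorem, the derivative of order $N-j$ is Hurwitz. So its value $(N-j)!\,c_j$ at $0$ is nonzero. Its logarithmic derivative at $0$ equals $(N-j+1)c_{j-1}/c_j$. It also equals the sum of $-1/s_l$ over its zeros $s_l$, which has positive real part. □

**Lemma 4.2.** *Let $R$ be holomorphic in a product of strips $|\operatorname{Im}\sigma_l|<\alpha$, and let $\operatorname{Re}R\ge0$ there. Then at real points*

$$\sum_l|\partial R/\partial\sigma_l|\le\frac\pi{2\alpha}\operatorname{Re}R.$$

*Proof.* Replace each $\sigma_l$ by $\sigma_l+\frac{4\alpha}\pi\operatorname{artanh}(\epsilon_lt)$, where $|\epsilon_l|=1$. This gives a holomorphic function $p(t)$ with $\operatorname{Re}p\ge0$ in the unit disc. So $|p'(0)|\le2\operatorname{Re}p(0)$. Choose the $\epsilon_l$ so that all terms of $p'(0)$ are nonnegative. □

Below, Lemma 4.2 is used to bound row sums of the logarithmic Hessian of a polynomial without zeros in a sector. This idea comes from [4]. Here the inequality $\alpha>\pi/2$ makes the Hessian diagonally dominant at the points we need.

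**Theorem 4.3.** *Assume that (4.1)-(4.2) solves all test equations with diagonal $B$. Then, with $\eta:=1-\pi/(2\alpha)>0$,*

$$N\ge\frac{\gamma\eta^2}{4q}\;n\log\frac{\kappa_0}{2m}.$$

*Proof.* Let $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $\mathcal B:=\operatorname{diag}(B,\dots,B)$ with $m$ blocks. Write $(u_1,\dots,u_m)=Uz+Vw$, where $V$ is strictly block lower triangular. Since $\det(I-\mathcal BV)=1$, the characteristic polynomial of (4.2) is

$$\sum_{j=0}^Nc_j(\lambda)s^{N-j}=\det\begin{pmatrix}sI-P&-Q\\-\mathcal BU&I-\mathcal BV\end{pmatrix},\qquad c_0=1.$$

Each $\lambda_i$ occurs in only $m$ rows, so each $c_j$ has degree at most $m$ in $\lambda_i$.

For the equation $Bx=e_i$, Cramer's rule expresses the $i$-th coordinate of $X\hat z$ as a polynomial in $\lambda$ divided by $c_N$. This coordinate equals $1/\lambda_i$ on $K^n$. Hence $\lambda_i$ divides $c_N$ for every $i$.

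Substitute $\lambda_i=(a+by_i)/(1+y_i)$ and define the polynomials

$$A_j(y):=c_j(\lambda)\prod_i(1+y_i)^m.$$

Let $S:=\{y\neq0:|\arg y|<\alpha\}$. By Lemmas 3.1 and 4.1, $A_j$ has no zeros in $S^n$, and $R_j:=A_j/A_{j-1}$ has positive real part there. Moreover, $A_0=\prod_i(1+y_i)^m$, and $A_N$ is divisible by each $y_i+1/\kappa_0$.

Let $p$ be any polynomial without zeros in $S^n$. For $y\in S^n$ with $y_i>0$,

$$D_ip:=\frac{y_i}{p}\frac{\partial p}{\partial y_i}=\sum_\zeta\beta_\zeta,\qquad \beta_\zeta:=\frac{y_i}{y_i-\zeta}\in\Gamma. \tag{4.3}$$

Here $\zeta$ runs over the zeros of $p$ in the variable $y_i$, all of which lie in $-\Gamma$. Since $\Gamma$ is a convex cone, $D_ip\in\Gamma$.

Apply this to $p=A_{j-1}+sA_j$ with $\operatorname{Re}s\ge0$, which has no zeros in $S^n$. The values

$$D_ip=\frac{D_iA_{j-1}+sR_j\,D_iA_j}{1+sR_j},$$

together with the limit at $s=\infty$, fill a closed disc or reduce to a point. This disc lies in $\Gamma$ and contains $D_iA_{j-1}$ and $D_iA_j$. A disc in $\Gamma$ with center $c$ has radius at most $|c|\sin\theta$. Therefore

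$$q^{-1}|D_iA_{j-1}|\le|D_iA_j|\le q\,|D_iA_{j-1}|. \tag{4.4}$$

Fix $j$. For $\tau\in[0,1]$, $\sigma\in\mathbb R^n$ and $y_i=e^{\sigma_i}$, put

$$W(\tau,\sigma):=(1-\tau)\log|A_{j-1}(y)|+\tau\log|A_j(y)|.$$

Then $\partial W/\partial\sigma_i=\operatorname{Re}E_i$, where $E_i:=(1-\tau)D_iA_{j-1}+\tau D_iA_j$. Let $h:=\gamma\eta/(2q)<1/2$. We follow a solution of

$$\partial W/\partial\sigma_i=h,\qquad i=1,\dots,n. \tag{4.5}$$

Let $(W_{il})$ be the Hessian in $\sigma$ at any solution of (4.5). One of $D_iA_{j-1}$ and $D_iA_j$ has real part at most $h$, and hence modulus at most $h/\gamma$. By (4.4), both have modulus at most $qh/\gamma$. So for both polynomials every term in (4.3) has $\operatorname{Re}\beta_\zeta\le qh/\gamma=\eta/2$.

Since $\partial\beta_\zeta/\partial\sigma_i=\beta_\zeta-\beta_\zeta^2$ and $\operatorname{Re}(\beta_\zeta^2)\le(\operatorname{Re}\beta_\zeta)^2$, it follows that

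$$W_{ii}\ge(1-\eta/2)h.$$

For fixed real $\sigma_i$, the function $E_i$ satisfies the assumptions of Lemma 4.2 in the remaining variables. Hence

$$\sum_{l\ne i}|W_{il}|\le(1-\eta)h.$$

The Hessian is thus symmetric and diagonally dominant with margin $\eta h/2$. So its inverse has norm at most $2/(\eta h)$ as an operator on $\ell_1^n$.

Lemma 4.2 applied to $R_j$ gives

$$\|\partial_\tau\nabla_\sigma W\|_1=\|\nabla_\sigma\log|R_j|\,\|_1\le1.$$

By the implicit function theorem, a solution of (4.5) at $\tau=0$ continues with $\|d\sigma/d\tau\|_1\le2/(\eta h)$. As the speed is bounded, it continues up to $\tau=1$. The endpoint solves (4.5) for the index $j+1$ at $\tau=0$.

Start from the solution for $A_0$, given by $my_i/(1+y_i)=h$. There $y_i\ge h/m$ for all $i$. After $N$ stages one reaches a point where $\operatorname{Re}D_iA_N=h$ for all $i$. Keeping only the zero $\zeta=-1/\kappa_0$ in (4.3) gives $y_i/(y_i+1/\kappa_0)\le h$, so $y_i\le2h/\kappa_0$.

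Thus every $\sigma_i$ has decreased by at least $\log(\kappa_0/2m)$, and

$$n\log\frac{\kappa_0}{2m}\le\frac{2N}{\eta h}=\frac{4qN}{\gamma\eta^2}.\qquad\square$$

**Remark 4.4.** One can say exactly how far (1.4) itself can be improved by changing its constants. Replace its second equation by

$$\dot\xi=-c_1\xi-c_2F'(x)\xi+c_3F(x)$$

with real $c_1,c_2,c_3$. For $F(x)=\lambda x$ in $\mathbb R^2=\mathbb C$, the characteristic polynomial is $s^2+(c_1+c_2\lambda)s+c_3\lambda$. Suppose it is Hurwitz for all $\lambda\in K$.

Lemma 4.1 at $\lambda=L$ and $\lambda=iL$ gives $c_1,c_2,c_3>0$. At $\lambda=Le^{i\alpha}$ and $\lambda=\mu e^{i\alpha}$ it gives $c_1>\gamma Lc_2$ and $c_2>\gamma c_1/\mu$. So $\kappa\cos^2\theta<1$ is necessary. It is also sufficient for global convergence under (1.2) and (1.6). Indeed, (2.2) with $k=2$ is this system with $(c_1,c_2,c_3)=(t_1,1,\varepsilon)$.

**Remark 4.5.** Some restriction on the number of evaluations is necessary. By Runge's theorem there is a polynomial $p$ with $\operatorname{Re}(\lambda p(\lambda))>0$ on $K$. Then $\dot x=-p(F'(x))F(x)$ solves all test equations with $N=n$.

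A real nonlinear system with $n+1$ evaluations can assemble $F'(x)$ and run (1.3), so Theorem 3.6 does not extend to $m>n$. The case of arbitrary real systems with $2\le m\le n$ is not settled here.
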